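# Testing Identity to a Reference Markov Chain Without Covering It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known procedures for testing whether an unknown Markov chain equals a reference chain, or differs from it by $\varepsilon$ in some row, accept only after the trajectory has visited every state. We show that this is not necessary. There are ergodic $d$-state chains with cover time $t_{\rm cov}$ that can be tested in $O(t_{\rm cov}/\sqrt{\ln\ln d})$ steps, while $d^{1-o(1)}$ states are still unseen. We also show that little more can ever be saved: every irreducible reference chain, reversible or not, requires $\Omega(t_{\rm cov}/(\ln\ln d)^2)$ steps.

## 1 Introduction

Testing identity to a distribution on $d$ points takes $\Theta(\sqrt d/\varepsilon^2)$ iid samples in the worst case (Paninski, 2008; Valiant and Valiant, 2017). Wolfer and Kontorovich (2020) studied the analogous problem for a single trajectory of an arbitrary Markov chain, calling two chains far apart when some pair of corresponding rows is far apart in total variation. Their tester waits until each state has been visited often enough and then tests each row separately.

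The waiting looks unavoidable, since an unvisited row might be the faulty one. However, a chain that hides its faulty row must steer away from it, and the steering might itself be detected. Indeed, the mixing lower bound of Wolfer and Kontorovich holds only until half of the relevant states are visited. For a general reference chain their two-point argument gives the maximal hitting time $t_{\rm hit}$, which can be smaller than the cover time by a factor of order $\ln d$.

**Our contribution.** We determine how much a tester can gain by not waiting. The largest possible ratio of the cover time to the sample complexity is
$$(\ln\ln d)^{\Theta(1)},$$
with exponent between $1/2$ and $2$. One direction is an explicit chain, all of whose rows can be certified before it is covered. The other is a lower bound that holds for each individual irreducible chain.

## 2 Related work

The closest work is that of Chan, Ding and Li (2021). They extended row-by-row testing to irreducible chains and bounded its cost by the *$k$-cover time*, the expected time needed to visit each state $k$ times. This is never smaller than $t_{\rm cov}$.

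Daskalakis, Dikkala and Gravin (2018) introduced Markov chain testing under a weaker, spectral notion of distance. In that setting Cherapanamjeri and Bartlett (2019) removed the dependence on the hitting time for symmetric chains. Their distance does not oblige the tester to find a single faulty row.

Ding, Lee and Peres (2012) characterized the cover time of a reversible chain through the commute-time metric. The chaining upper bound, developed by Kahn et al. (2000), Barlow et al. (2011) and Lehec (2012), survives without reversibility. The matching lower bound fails already on a directed cycle, as Lehec observes. We use this chaining at coarse scales and need a different argument at fine ones.

## 3 Definitions and notation

Let $P$ be an irreducible transition matrix on $[d]$, $d\ge3$, with stationary distribution $\pi$. Hitting times $\tau_x,\tau_S$ of states and sets include time $0$. Put
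$$t_{\rm hit}=\max_{z,x}\mathbf E_z\tau_x,\qquad t_{\rm cov}=\max_z\mathbf E_z\max_x\tau_x,\qquad \kappa(x,y)=\mathbf E_x\tau_y+\mathbf E_y\tau_x .$$
A stochastic matrix $Q$ is *$\varepsilon$-far* from $P$ if $\frac12\|Q(x,\cdot)-P(x,\cdot)\|_1>\varepsilon$ for some $x$.

**Definition 3.1.** The sample complexity $m_\star(P,\varepsilon)$ is the least $m$ for which some tester, given $m$ steps of an unknown chain $Q$, accepts when $Q=P$ and rejects when $Q$ is $\varepsilon$-far from $P$. Both must hold with probability at least $0.9$ from every initial state. Nothing else is assumed about $Q$.

For the lower bound we use continuous time, in which each edge $(z,w)$, loops included, fires at rate $P(z,w)$. This preserves expected hitting and cover times. The *local time* at $x$ is the time spent there divided by $\pi(x)$. Let $G_S(z,x)$ be the expected local time at $x$ before $\tau_S$, starting from $z$. The following facts are standard and do not need reversibility (for the occupation identities see Aldous and Fill, 2002, Chapter 2).

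**(F1)** $G_{\{y\}}(z,x)=\mathbf E_z\tau_y+\mathbf E_y\tau_x-\mathbf E_z\tau_x$. In particular $G_{\{y\}}(x,x)=\kappa(x,y)$.

**(F2)** $G_S(z,x)=\mathbf P_z(\tau_x<\tau_S)\,G_S(x,x)$. By time reversal, also $G_S(z,x)\le G_S(z,z)$.

**(F3)** The excursions away from $S$ that start at $a\in S$, indexed by local time at $a$, form a Poisson process. These processes are independent. Let $\mathbf n$ be the sum of their intensities. For $x\notin S$ we have $\mathbf n(x\text{ is hit})=1/G_S(x,x)$, and an excursion hitting $x$ leaves there an exponential local time of mean $G_S(x,x)$.

**(F4)** If the rates are multiplied by $\rho(z,w)\ge0$, the likelihood ratio of a finite path is
$$\Lambda[\rho]=\prod_{\text{jumps }(z,w)}\rho(z,w)\cdot\exp\Big(-\int\sum_wP(X_s,w)\big(\rho(X_s,w)-1\big)\,ds\Big).$$
Under the new rates, $\ln\Lambda[\rho]$ has the same mean as $\int\sum_wP(X_s,w)\varphi(\rho(X_s,w))\,ds$, where $\varphi(u)=u\ln u-u+1$.

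We write $\lesssim$ for inequality up to an absolute constant.

## 4 Formal results

**Theorem 4.1 (Testing without covering).** For infinitely many $d$ there is an ergodic $d$-state chain $P$ such that, for all $\varepsilon\ge(\ln\ln d)^{-1/2}$,
$$t_{\rm cov}\gtrsim d\ln\ln d\qquad\text{and}\qquad m_\star(P,\varepsilon)\lesssim d\sqrt{\ln\ln d}.$$
When $Q=P$, with probability $1-o(1)$ the tester accepts a trajectory that misses $d^{1-o(1)}$ states.

**Theorem 4.2 (Lower bound for every chain).** For every irreducible $d$-state chain $P$ and every $0<\varepsilon<1/2$,
$$m_\star(P,\varepsilon)\gtrsim\frac{t_{\rm cov}}{(\ln\ln d)^2}.$$

**Remark 4.1.** The sizes in Theorem 4.1 have bounded gaps on the $\ln\ln$ scale. So for fixed $\varepsilon<1/2$ and all large $d$, the supremum of $t_{\rm cov}/m_\star$ over chains with at most $d$ states lies between constant multiples of $(\ln\ln d)^{1/2}$ and $(\ln\ln d)^2$. We do not determine the exact exponent.

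**Remark 4.2.** A tester that accepts only covering trajectories needs $m\ge0.9\,t_{\rm cov}$. Hence no tuning of the row-by-row testers is optimal up to constants for every chain, and no $k$-cover time is a lower bound for every chain. Conversely, whenever such a tester uses $O(t_{\rm cov})$ steps, it is optimal for that chain up to $O((\ln\ln d)^2)$.

**Remark 4.3.** For their slowly mixing chain with parameter $\eta$, Wolfer and Kontorovich prove a lower bound of order $d/\eta$, a logarithm below the bound for learning. That chain has $t_{\rm cov}\gtrsim d\ln d/\eta$ by coupon collecting. Theorem 4.2 restores the logarithm up to the factor $(\ln\ln d)^2$.

## 5 Overview of techniques

### 5.1 Upper bound

Our chain is a directed cycle with nested shortcuts at $K\asymp\ln\ln d$ doubly exponential scales, reminiscent of a tree in Kahn et al. (2000). It misses some state for $K$ tours by passing over it at a different scale each time, and it repeats no shortcut. A Markov chain that hides a state cannot remember which shortcuts it has used, so it repeats one within $O(\sqrt K)$ tours. A collision test in the spirit of Goldreich and Ron (2011) detects this.

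### 5.2 Lower bound

**Naïve approach: conditioning.** One could choose a random state and condition the chain to avoid it. This can be easy to detect. In the example above, the conditioned chain takes the same coarse shortcut on almost every tour.

**A dichotomy.** We place nested sets of landmark states and use them to classify the other states. A *concealable* state can be avoided by a perturbation whose cost is small at every scale. All other states are visited early. We prove this by chaining first in the commute metric and then in a metric on excursions. A large cover time therefore forces the existence of many concealable states.

The perturbation is first built with memory and then made Markov by matching occupation measures, a device from Markov decision theory (Altman, 1999). We finish with a truncated second moment argument (see Ingster and Suslina, 2003).

## 6 Proofs

### 6.1 Proof of Theorem 4.1

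**The chain.** Let $K$ be large. Put $b_0=1$, and for $1\le i\le K$ put $b_i=2^{4^{K+i}}$ and $\theta_i=b_i^{-2/3}$. A *block* of level $K$ is a *gate* state followed by one further state. A block of level $i<K$ is a gate followed by $b_{i+1}/b_i$ blocks of level $i+1$. The *interior* of a block is the block without its first state.

Arrange a state $o$, followed by $b_1$ blocks of level $1$, on a directed cycle. The gate of a level-$i$ block takes, with probability $\theta_i$, a *shortcut* to the first state after that block. All remaining probability goes to the steps $x\to x+1$. There are cycles of lengths $d$ and $d-1$, so the chain is ergodic. Also $d\asymp b_K$, so $\ln\ln d\asymp K$. A *tour* is a passage from $o$ back to $o$.

**Cover time.** Toss all the gates' coins for each tour in advance. Suppose that some level-$(i-1)$ block has unvisited interior after $i-1$ tours, where level $0$ means the whole cycle. Among its level-$i$ blocks, the expected number whose coin for tour $i$ selects the shortcut is $\theta_ib_i/b_{i-1}\ge b_i^{1/12}$. So one of them keeps its interior unvisited, except with probability $\exp(-b_i^{1/12})$. Thus, with probability $1-o(1)$, for every $i\le K$ some level-$i$ block has unvisited interior after $i$ tours.

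A tour misses at most $d\sum_i\theta_i$ states on average. With probability $1-o(1)$, each of the first $K$ tours therefore has length at least $d/2$. Hence $t_{\rm cov}\gtrsim Kd$.

**The testing procedure.** Let $n=\lceil C_0\sqrt K\rceil$ for a large constant $C_0$, and read $(n+1)d$ steps. Reject if some transition is impossible under $P$. Otherwise the trajectory contains $n$ complete tours. Reject if two of the first $n$ tours share a shortcut, and accept if not.

**Completeness.** Under $P$, the rejection probability is at most $n^2\sum_ib_i\theta_i^2=o(1)$. With probability $1-o(1)$ the trajectory meets at most $2n+4\le K/2$ tours, counting partial ones. By the argument above it then misses at least $b_K/b_{\lfloor K/2\rfloor}=d^{1-o(1)}$ states.

**Soundness.** Let row $x$ of $Q$ be $\varepsilon$-far from that of $P$. The trajectory either makes an impossible transition or reaches $o$ within $d$ steps. From there, couple it with $n$ independent trials, each running $Q$ from $o$ until it returns or makes an impossible transition.

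Suppose that a trial reaches $x$ by possible transitions with probability at least $1/2$. Since $1-P(x,x+1)\le\theta_1\le\varepsilon$, we must have $1-Q(x,x+1)>\varepsilon$. So each trial, with probability at least $\varepsilon/2$, leaves $x$ by an impossible transition or by the shortcut at $x$. Two such trials cause rejection, and $n\varepsilon\gtrsim C_0$.

Otherwise, with probability at least $1/2$, a trial makes an impossible transition or uses one of the at most $K$ shortcuts passing over $x$. Label each such trial by one of these $K+1$ outcomes. Two equal labels cause rejection. With probability $1-o(1)$ at least $n/4$ trials are labelled. By the birthday bound, $v$ iid labels are distinct with probability at most $e^{-v(v-1)/(2K+2)}$.

In both cases the tester rejects with probability at least $0.9$ when $C_0$ is large. $\square$

### 6.2 Proof of Theorem 4.2

Let $m=m_\star(P,\varepsilon)$. Any row $x$ can be replaced by a point mass at total variation distance at least $1/2$, and this is invisible until $\tau_x$. Hence $\mathbf P_z(\tau_x\le m)\ge0.8$ for all $z,x$, which gives $m\ge0.8\,t_{\rm hit}$.

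Fix a sufficiently small absolute constant $\alpha$. In the estimates below and in Section 7, implied constants do not depend on $\alpha$. Put
$$D=\lceil\ln\ln d\rceil,\qquad T=t_{\rm cov}/3,\qquad t=\alpha^2T/D^2 .$$
We may assume that $t\ge20\,t_{\rm hit}$ and, since $t_{\rm cov}\le d\,t_{\rm hit}$, that $d$ is large. In the remaining cases the hitting-time bound suffices. We will show that $m\ge t/10$.

**Two runs.** Let $o$ be an initial state attaining $t_{\rm cov}$. The *long run* starts at $o$ and stops when the local time at $o$ reaches $T$. Its mean duration is $T$. It misses some state with probability more than $1/2$, since otherwise repeating it would give $t_{\rm cov}\le2T$ by Wald's identity. Let $\mu$ be the law of the least missed state, given that there is one.

The *short run* starts at $o$ and dies at rate $1/t$ per unit of local time at $o$. Started instead from $z$, its expected local time at $x$ is
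$$G(z,x)=t+G_{\{o\}}(z,x)\le2t .$$

**Landmarks.** For $0\le l\le D$ put $s_l=100D\cdot10^l$, so that $\ln d\le s_D\le e^{3D}$. We will choose sets
$$\{o\}=S_0\subseteq S_1\subseteq\dots\subseteq S_D=[d],\qquad |S_l|\le e^{s_l},$$
and write
$$R_l(x)=G_{S_l}(x,x),\qquad g_l^x(z)=\mathbf P_z(\tau_{S_l}\le\tau_x),\qquad B_l^x=\{z:g_l^x(z)\le1/4\}.$$
Both $R_l(x)$ and $B_l^x$ decrease with $l$. We have $R_0(x)\le t$, $R_D(x)=0$ and $B_D^x=\emptyset$.

For $1\le l<D$, add $\lfloor e^{s_l}/2\rfloor$ independent samples from $\mu$ to $S_{l-1}$. If $x,y$ are further independent samples, exchangeability shows that $\mathbf P_y(\tau_x<\tau_{S_l})$ has mean at most $2e^{-s_l}$. Fix an $S_l$ for which the mean over $x,y$ obeys this bound.

From a point of $B_l^x\cap B_l^y$, both $x$ and $y$ are hit before $S_l$ with probability at least $1/2$. The existence of such a point thus forces $\mathbf P_y(\tau_x<\tau_{S_l})+\mathbf P_x(\tau_y<\tau_{S_l})\ge1/2$. By Markov's inequality,
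$$(\mu\otimes\mu)\{(x,y):B_l^x\cap B_l^y\ne\emptyset\}\le8e^{-s_l}.\tag{6.1}$$

**Anchors.** Put
$$\delta_l(y,z)=\max_{a\in S_l}|G(y,a)-G(z,a)|,\qquad\eta_l=te^{-s_l}.$$
The first *level-$l$ anchor* of the short run is $o$. Whenever the run moves to $\delta_l$-distance more than $\eta_l$ from the latest anchor, its position becomes the next anchor.

**Concealable states.** Fix $x$ and let $\bar R_l=\max\{R_l(x),te^{-13D}\}$. Let $j$ be the least index in $[1,D-1]$ with
$$t\sum_{l=j}^D\frac{1+\ln(\bar R_j/\bar R_l)}{s_l}\le\alpha R_j(x).\tag{6.2}$$
If there is none, $x$ is *untyped*. Otherwise its *type* is $(j,r)$, where $r\in t\,2^{\mathbb Z}$ satisfies $r\le R_j(x)<2r$. By (6.2), $te^{-3D}\le r\le t$, so only $O(D^2)$ types occur. For each of them put
$$\gamma=\frac{\alpha r}{tD},\qquad q_l=e^{-10D-\gamma s_l}.$$
Let $j'$ be the least $l\ge j$ with $\gamma s_l\ge1$, or $D$ if there is none. For $l\ge1$,
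$$q_l\ge e^{-s_l/50},\qquad\eta_l\le q_l^3r.\tag{6.3}$$

For $x$ of type $(j,r)$, let $n(x)\le D$ be the least $l>j$ with $R_l(x)<q_lr$. Let $p_l(x)$ be the probability that the short run has a level-$l$ anchor in $\{g_j^x<q_l/8\}$. We call $x$ *concealable* if it has a type and
$$p_k(x)\le e^{-s_k}\quad\text{for some }k\text{ with }j'\le k<n(x).$$
By Lemma 7.4, the long run visits all other states with probability $1-o(1)$. So the concealable states have $\mu$-measure at least $1/2$. Let $\nu\le2\mu$ be $\mu$ conditioned on them.

**Second moment.** Given multipliers $\rho$, say that an edge $(z,w)$ is *owned* by $z$ if $\rho(z,w)>1$, and by $w$ if $\rho(z,w)<1$. If $\rho$ and $\rho'$ have disjoint sets of owners, then $(\rho-1)(\rho'-1)\le0$ on every edge. By (F4), for the short run under $P$,
$$\mathbf E\big[\Lambda[\rho]\Lambda[\rho']\big]\le\mathbf E\,\Lambda[\rho\rho']\le1.\tag{6.4}$$

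For each concealable $x$, Lemma 7.5 supplies multipliers $\rho^x$ whose owners all lie in $B_1^x$. Let $\Lambda_l^x$ be the factor of $\Lambda[\rho^x]$ contributed by the edges owned outside $B_l^x$. Let $\mathcal G_x$ be the event that the short run ends without visiting $x$ and that $\Lambda_l^x\le e^{s_l/40}$ for all $l\ge1$. The lemma states that $\mathcal G_x$ has probability at least $0.9$ under the rates $P\rho^x$. Hence
$$W=\sum_x\nu(x)\,\Lambda[\rho^x]\,\mathbf 1_{\mathcal G_x}\qquad\text{satisfies}\qquad\mathbf EW\ge0.9 .$$

For a pair $x,y$, let $l\ge1$ be least with $B_l^x\cap B_l^y=\emptyset$. Bound $\Lambda_l^x\Lambda_l^y$ pointwise on $\mathcal G_x\cap\mathcal G_y$, and apply (6.4) to the remaining factors. The pair contributes at most $1$ if $l=1$, and at most $e^{s_l/20}=e^{s_{l-1}/2}$ otherwise. By (6.1),
$$\mathbf EW^2\le1+32\sum_{l\ge1}e^{-s_l/2}\le2 .$$

**Conclusion.** Let $\mathcal A$ be the event that the short run makes at least $m$ jumps and that the tester accepts the first $m$. Normalize the rows of $P\rho^x$, filling in any zero row arbitrarily, and replace row $x$ by a far point mass. The resulting matrix $Q^x$ is $\varepsilon$-far from $P$. Until it dies or reaches $x$, the run with rates $P\rho^x$ jumps according to $Q^x$. Soundness therefore gives $\mathbf E[W\mathbf 1_{\mathcal A}]\le0.1$, and
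$$0.8\le\mathbf E[W\mathbf 1_{\mathcal A^c}]\le\sqrt{2\,\mathbf P(\mathcal A^c)} .$$

Under $P$, the expected number of visits to $o$ in the first $m$ steps is at most $\pi(o)(m+t_{\rm hit})$, as one sees by continuing until the next visit to $o$. Each visit kills the run with probability at most $1/(t\pi(o))$. By completeness,
$$0.32\le\mathbf P(\mathcal A^c)\le0.1+(m+t_{\rm hit})/t,$$
and so $m\ge t/10$. $\square$

## 7 Auxiliary lemmas

We keep the notation and assumptions of Section 6.2.

**Lemma 7.1 (Commute-time nets).** Let $1\le l<D$.

(a) For each $x$ we can write $G(x,x)-G(z,x)=R_l(x)g_l^x(z)+h(z)$, where $h$ is harmonic off $S_l$ and $|h(z)|\le\delta_l(x,z)$.

(b) The expected number of level-$l$ anchors is at most $5e^{3s_l}$.

(c) There is a set $\mathcal N_l$ of at most $10e^{3s_l}$ states such that each $x$ has a point $y_l(x)\in\mathcal N_l$ with $\kappa(x,y_l(x))\le2R_l(x)+8\eta_l$.

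**Proof:** (a) Summing over excursions from $S_l$ gives
$$G(z,x)=G_{S_l}(z,x)+\sum_{a\in S_l}c_aG(z,a),$$
with $c_a\ge0$ independent of $z$. Taking $z=o$ shows that $\sum_ac_a=1$. Now use (F2), with $h(z)=\sum_ac_a(G(x,a)-G(z,a))$.

(b) Set $G=0$ after death. Then $2t-G(X_s,a)$ is a submartingale with values in $[0,2t]$. Its squared increments along increasing stopping times therefore have expected sum at most $4t^2$. Each new anchor requires an increment larger than $\eta_l$ in absolute value for some $a\in S_l$. The expected number of anchors is thus at most $1+4|S_l|t^2/\eta_l^2$.

(c) Take a maximal set of centers at pairwise $\delta_l$-distance more than $2\eta_l$. The short run visits each center $x$ with probability $G(o,x)/G(x,x)\ge1/2$, and distinct visited centers require distinct anchors. By (b) there are at most $10e^{3s_l}$ centers.

Assigning states to nearest centers gives cells of diameter at most $4\eta_l$. Let $y=y_l(x)$ be a fixed minimizer of $R_l$ in the cell of $x$. By (F1),
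$$\kappa(x,y)=G(x,x)-G(y,x)+G(y,y)-G(x,y),$$
and (a) gives the bound. $\square$

We extend (c) by setting $\mathcal N_0=\{o\}$, $y_0(x)=o$, $\mathcal N_D=[d]$ and $y_D(x)=x$. Let $L_x$ be the final local time of the long run at $x$. The next lemma is a form of an estimate of Kahn et al. (2000).

**Lemma 7.2.** For $y\ne y'$, $\kappa=\kappa(y,y')$ and $\beta>0$,
$$\mathbf P\big(L_{y'}<\min\{L_y,T\}-\beta\big)\le e^{-\beta^2/(4T\kappa)},\qquad\mathbf P(L_y>\beta,\ L_{y'}=0)\le e^{-\beta/\kappa}.$$
Moreover $\mathbf P(L_{y'}>6T\ln d)\le e\,d^{-3}$.

**Proof:** Starting at the first visit to $y$, let $A(u)$ be the local time gained at $y'$ while that at $y$ grows to $u$. By (F1) and (F3), $A$ is compound Poisson with rate $1/\kappa$ and exponential jumps of mean $\kappa$. So
$$\mathbf Ee^{-\lambda A(u)}=e^{-u\lambda/(1+\lambda\kappa)}\qquad(\lambda>-1/\kappa).$$
The first bound is the maximal inequality for the associated exponential martingale on $[0,T]$, with $\lambda=\beta/(2T\kappa)$. The second is the probability of no jump. For the third, take $y=o$ and $\lambda=-1/(2T)$. $\square$

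For a type $(j,r)$, let $\mathbf n$ be the excursion measure of $S_j$. Define a pseudometric on the states outside $S_j$ by
$$\Delta(x,y)=\mathbf n(\text{exactly one of }x,y\text{ is hit}).$$

**Lemma 7.3 (Excursion nets).** For each type and each $j'\le l<D$, there is a set $\mathcal M_l$ of at most $e^{5s_l}$ states of that type with the following property. Every $x$ of that type with $p_l(x)>e^{-s_l}$ has a point $z_l(x)\in\mathcal M_l$ with $\Delta(x,z_l(x))\le q_l/r$.

**Proof:** Among these $x$, take a maximal set $\mathcal M_l$ with pairwise $\Delta$-distances more than $q_l/r$. Suppose that distinct $x,y\in\mathcal M_l$ satisfy $g_j^x(z),g_j^y(z)<q_l/8$ for some $z$. From $z$, one of them, say $y$, is the first point of $\{x,y\}\cup S_j$ to be hit with probability at least $1/3$. Then $g_j^x(y)\le3q_l/8$, and by (F3),
$$\Delta(x,y)=2\,\mathbf n(y\text{ is hit and }x\text{ is not})+\frac1{R_j(x)}-\frac1{R_j(y)}\le\frac{3q_l}{4r}+\Big|\frac1{R_j(x)}-\frac1{R_j(y)}\Big| .$$
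So $1/R_j(x)$ and $1/R_j(y)$, which lie in $(0,1/r]$, differ by more than $q_l/(4r)$. Each $z$ therefore belongs to at most $5/q_l$ of the sets $\{g_j^x<q_l/8\}$, $x\in\mathcal M_l$. Counting anchors gives
$$|\mathcal M_l|\,e^{-s_l}\le25e^{3s_l}/q_l,$$
and (6.3) finishes the proof. $\square$

**Lemma 7.4 (Covering).** With probability $1-o(1)$, the long run visits every state that is not concealable.

**Proof:** *A deterministic bound.* Every typed $x$ satisfies
$$\sum_{l<j'}s_lR_l(x)\lesssim Dt/\alpha,\qquad s_{j'}r\lesssim Dt/\alpha.\tag{7.1}$$
Indeed, for $1\le i<j$ the failure of (6.2) reads
$$s_iR_i<\frac t\alpha\sum_{l\ge i}10^{i-l}\big(1+\ln(\bar R_i/\bar R_l)\big).$$
On summing over $i$, each increment $\ln(\bar R_k/\bar R_{k+1})$ receives weight less than $1$, and these increments total at most $13D$. Since also $s_0R_0\le100Dt$, we get $\sum_{l<j}s_lR_l\lesssim Dt/\alpha$. For $j\le l<j'$ we have $R_l<2r$ and $s_l<1/\gamma$, so these terms sum to $O(r/\gamma)=O(Dt/\alpha)$.

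The second bound follows from $s_jr\le10s_{j-1}R_{j-1}$ if $j'=j$, and from $\gamma s_{j'}<10$ otherwise. For untyped $x$, the same summation gives $\sum_{l<D}s_lR_l\lesssim Dt/\alpha$.

*Four likely events.* Let $Y_l$ be the union of all $\mathcal N_i$ and $\mathcal M_i$ with $i\le l$, over all types. Then $|Y_l|\le e^{6s_l}$. The following hold simultaneously with probability $1-o(1)$.

1. For $1\le l\le D$ and $y,y'\in Y_l$, we have $L_{y'}\ge\min\{L_y,T\}-8\sqrt{Ts_l\kappa(y,y')}$.
2. For all $x,y$, we have $L_y\le6T\ln d$, and $L_y>3\kappa(x,y)\ln d$ implies $L_x>0$.
3. For each type, every $z\in\mathcal M_{j'}$ with $L_z\ge T/2$ is hit by at least $T/(8r)$ excursions from $S_j$.
4. For each type, $j'<l\le D$ and $y,y'\in Y_l\setminus S_j$, consider two sets of excursions from $S_j$: those hitting exactly one of $y,y'$, and those hitting $y$ but leaving local time at most $\sqrt{q_l}\,r/4$ there. Whenever such a set has $\mathbf n$-measure at most $\sqrt{q_{l-1}}/r$, it contains at most $u=T/(32rD)$ excursions of the run.

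Items 1 and 2 follow from Lemma 7.2 and union bounds. For item 3, a sum of $\lfloor T/(8r)\rfloor$ independent exponentials of mean below $2r$ reaches $T/2$ with probability at most $(2/e)^{T/(8r)}$. This suffices because $T/r\gtrsim Ds_{j'}/\alpha$ by (7.1).

On the event in item 2, each count in item 4 is bounded by a Poisson variable of mean $\lambda\le6Te^D\sqrt{q_{l-1}}/r$. Since $u=1/(32\alpha\gamma)$, this variable exceeds $u$ with probability at most
$$(e\lambda/u)^u\le e^{-\gamma s_{l-1}u/2}=e^{-s_l/(640\alpha)}.$$
For small $\alpha$ this beats the union bound. Assume items 1–4 from now on.

*Chaining in commute time.* We claim that
$$z\in Y_k\ \text{ and }\ \sum_{l<k}s_lR_l(z)\lesssim Dt/\alpha\quad\Longrightarrow\quad L_z\ge T/2.\tag{7.2}$$
Apply item 1 along $y_0(z),\dots,y_{k-1}(z),z$, starting from $L_o=T$. The $l$th link lies in $Y_l$ and has commute time at most $4R_{l-1}(z)+16\eta_{l-1}$. By Cauchy–Schwarz the total loss is $O(\sqrt{TD^2t/\alpha})=O(\sqrt\alpha\,T)$, which proves the claim.

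Taking $k=D$ shows that every untyped state is visited. It also handles a typed $x$ with $n(x)\le j'$, because then $\sum_{l\ge j'}s_lR_l\le2s_De^{-10D}r\le t$.

*Chaining in $\Delta$.* There remains a non-concealable $x$ with $n=n(x)>j'$. Lemma 7.3 supplies $z_l=z_l(x)$ for $j'\le l<n$. Put $z_n=y=y_n(x)$, so that $\kappa=\kappa(x,y)\le3q_nr$. By the strong Markov property,
$$R_j(x)\le\kappa+\mathbf P_x(\tau_y<\tau_{S_j})\,G_{S_j}(y,x).$$
With (F2), this gives $R_j(y)\ge r/2$ and $g_j^y(x)\le\kappa/R_j(x)$. Symmetrically, $g_j^x(y)\le\kappa/R_j(y)$. Hence
$$\Delta(x,y)\le\kappa/R_j(x)^2+\kappa/R_j(y)^2\le15q_n/r .$$
It follows that $\Delta(z_{l-1},z_l)\le16q_{l-1}/r\le\sqrt{q_{l-1}}/r$ for $j'<l\le n$. By (F3), the excursions hitting $y$ with local time at most $\sqrt{q_n}\,r/4$ have measure at most $\sqrt{q_n}/r$.

By (7.1), (7.2) and item 3, at least $T/(8r)$ excursions hit $z_{j'}$. By item 4, at most $(D+1)u<T/(8r)$ of them miss a later $z_l$ or leave so little local time at $y$. Therefore $L_y>\sqrt{q_n}\,r/4>3\kappa\ln d$, and $x$ is visited by item 2. $\square$

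**Lemma 7.5 (Concealing).** For each concealable $x$ there are multipliers $\rho^x$, with all owners in $B_1^x$, such that $\mathcal G_x$ has probability at least $0.9$ under the rates $P\rho^x$.

**Proof:** Let $k$ witness concealability, and drop $x$ from the notation. Put
$$g=g_j,\qquad q=q_k/16,\qquad\eta=\eta_k,\qquad U=\{g<q\}.$$
Then $x\in U\subseteq B_j$, and $R_l\ge q_lr$ for $j\le l\le k$. Since $\gamma s_k\ge1$ and $t/r=\alpha/(\gamma D)$,
$$(t/r)\ln(1/q)\lesssim\alpha s_k.\tag{7.3}$$

*Entrances.* An *entrance* is an edge $(z,w)$ with $z\notin U$ and $w\in U$. It is *good* if both endpoints are within $\delta_k$-distance $2\eta$ of $x$, and *bad* otherwise. By Lemma 7.1(a), at both endpoints of a good entrance we have $R_lg_l\le R_jg+4\eta$ for $j\le l\le k$. With (6.3), this gives
$$w\in B_k,\qquad g_l(z)\le2(R_j/R_l)\,g(z).\tag{7.4}$$

Let $f(y)$ be the probability that the short run, started from $y$, uses a bad entrance. After an entrance, optional stopping for $g$ shows that the run reaches $x$ without leaving $\{g<2q\}$ with probability at least $1/2$. If it does so and no level-$k$ anchor lies in that set, then $z,w,x$ are within $\eta$ of a single anchor, so the entrance was good. Hence
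$$f(o)\le2p_k(x)\le2e^{-s_k}.$$

*A process with memory.* Let $\sigma_l$ be the first time outside $B_l$, and put $\tilde g(z)=\mathbf P_z(\sigma_j<\tau_x)\ge g(z)$. Our process alternates between free phases and evasions. In a free phase it follows the short run until an entrance $(z,w)$ fires.

- If the entrance is bad, the process *fails* and stops.
- If it is good, the jump is cancelled and an *evasion* starts at $z$. The process follows $P$ conditioned on $\sigma_j<\tau_x$ until time $\sigma_j$, and then becomes free again. If $z\notin B_j$, the evasion is empty.

During an evasion the multiplier of an edge $(y,y')$ is $\tilde g(y')/\tilde g(y)$. Write $\tilde{\mathbf E}_z$ for expectation over an evasion from $z$. The process spends no time at $x$.

*The number $N$ of evasions.* In a free phase, $G(X_s,x)$ is a martingale up to and including the proposed entrance. Take $h$ from Lemma 7.1(a) at level $j$. Since $h(x)=0$, optional stopping gives
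$$|\tilde{\mathbf E}_zh(X_{\sigma_j})|=|h(z)|/\tilde g(z)\le2\eta/q .$$
Replacing the jump by an evasion thus lowers the mean of $G(\cdot,x)$ by
$$G(w,x)-\tilde{\mathbf E}_zG(X_{\sigma_j},x)\ge R_j/4-qR_j-4\eta/q\ge R_j/5 .$$
As $G\ge0$ and $G(o,x)=t$, we obtain
$$\mathbf EN\le5t/R_j.\tag{7.5}$$
In particular the process has finite expected lifetime.

*Failure.* The function $f$ is nonnegative and superharmonic for the short run. So a free phase raises it by a factor more than $1/q$ with probability at most $q$. Also $\tilde{\mathbf E}_zf(X_{\sigma_j})\le f(z)/q$, so an evasion raises it by a factor more than $1/q^2$ with probability at most $q$. A free phase started at $y$ fails with probability at most $f(y)$.

Let $M=\lceil500t/r\rceil\le e^{4D}$. By (7.3) and (7.5), for small $\alpha$,
$$\mathbf P(\text{failure})\le\mathbf P(N\ge M)+2Mq+2Mq^{-3M}e^{-s_k}\le0.02 .$$

*Removing the memory.* Let $\ell(z)$ be the expected time the process spends at $z$. Let $\rho(z,w)$ be the average multiplier of $(z,w)$ over that time, where good entrances have multiplier $0$ in free phases. Put $\rho=1$ where $\ell(z)P(z,w)=0$.

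Run the Markov chain with rates $P\rho$ and the same death rate. Independently declare each jump along an edge a failure, with probability equal to the fraction of the expected flow through that edge that was a failure above. Stop at death or failure.

The vector $\ell$ satisfies the flow-balance equations of this stopped chain. The chain's own occupation measure is their minimal nonnegative solution, and hence is at most $\ell$. So the chain stops almost surely, does not visit $x$ before stopping, and fails with probability at most $0.02$.

A multiplier above $1$ occurs only on edges starting in $B_j$, and one below $1$ only on edges ending in $B_j$. So all owners lie in $B_j\subseteq B_1$.

*Costs.* Put
$$I_l=\sum_{(z,w)\text{ owned outside }B_l}\ell(z)P(z,w)\,\varphi(\rho(z,w)).$$
Then $I_l=0$ for $l\le j$. Call the integral in (F4) the *cost* of a path. The cancellations have total expected cost $\mathbf EN$, because $\varphi(0)=1$. The remainder of an evasion from a state $y$ has expected cost $\ln(1/\tilde g(y))$, the relative entropy of the conditioning. By convexity of $\varphi$, (7.3) and (7.5),
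$$I_l\le\mathbf EN\,\big(1+\ln(1/q)\big)\lesssim\alpha s_k\qquad\text{for all }l.\tag{7.6}$$

For $j<l\le k$ we need a better bound. On edges with $\rho>1$, apply Jensen's inequality to $\varphi(\max\{\cdot,1\})$. Such edges in $I_l$ start outside $B_l$, so only the parts of evasions after $\sigma_l$ contribute.

On edges with $\rho<1$, apply it to $\varphi(\min\{\cdot,1\})\le1$. Such edges in $I_l$ end outside $B_l$, so they are not good entrances, by (7.4). Again only evasions contribute, and the contribution of an evasion before $\sigma_l$ is at most $J=\int_0^{\sigma_l}P(X_s,B_l^c)\,ds$. Therefore
$$I_l\le\mathbf EN\cdot\max_z\tilde{\mathbf E}_z\big[J+\ln(1/\tilde g(X_{\sigma_l}))\big],$$
where $z$ ranges over the starting points of good entrances.

Under $P$, the exit from $B_l$ can be generated by suppressing all exits and waiting until the integral defining $J$ reaches an independent standard exponential variable. The event $\sigma_l<\tau_x$ is decreasing in that variable. Hence
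$$\mathbf E_z[e^{J/2};\,\sigma_l<\tau_x]\le2\,\mathbf P_z(\sigma_l<\tau_x)\le8g_l(z).$$
This also holds for $z\notin B_l$, where $J=0$. By Jensen's inequality and (7.4),
$$\tilde{\mathbf E}_z\big[J/2+\ln(1/\tilde g(X_{\sigma_l}))\big]\le\ln\frac{\mathbf E_z[e^{J/2};\,\sigma_l<\tau_x]}{\tilde g(z)}\le\ln\frac{16R_j}{R_l}.$$
Since $R_l\ge q_lr$, we have $R_l\ge\bar R_le^{-\gamma s_l}$. Use the last display for $j<l\le k$ and (7.6) for $l>k$. Then (6.2) yields
$$\sum_l\frac{I_l}{s_l}\lesssim\frac t{R_j}\sum_{l=j}^D\Big(\frac{1+\ln(\bar R_j/\bar R_l)}{s_l}+\gamma\Big)+\alpha\lesssim\alpha .$$

*Truncation.* Evaluate $\Lambda_l$ when the chain with rates $P\rho$ stops. Under these rates, $\mathbf E\ln\Lambda_l\le I_l$. Also $\mathbf E[1/\Lambda_l]\le1$, because $1/\Lambda_l$ is a nonnegative supermartingale. Thus $\mathbf E(\ln\Lambda_l)^+\le I_l+1$. The probability that $\Lambda_l>e^{s_l/40}$ for some $l$ is therefore at most
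$$40\sum_l(I_l+1)/s_l\le0.05$$
for small $\alpha$ and large $d$. Adding the probability of failure completes the proof. $\square$
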